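# Finite-Memory Twice-Universal Prediction of Individual Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*—A predictor is twice universal if it competes with several models at once, each at the rate that would be possible if that model were known. With unlimited memory this costs almost nothing. We study its cost for deterministic $K$-state predictors of individual binary sequences, a problem raised by Meron and Feder. A separate regret is prescribed for each of finitely many reference predictors or models, all driven by one fixed irreducible aperiodic machine. For clocked predictors, whose rules may depend on time, we find the least number of states up to polylogarithmic factors. Under the 0–1 loss, with 0/1-valued reference predictors, it is the product of the reciprocal regrets over a greedily chosen affine basis. Under the self-information loss, with reference probabilities bounded away from 0 and 1, it is determined by the dimensions of the sums and intersections of the models. The lower bounds also hold for time-invariant predictors, which meet them up to a further factor of at most the reciprocal of the smallest regret. In particular, clocked predictors can attain regrets $K^{-\alpha_k+o(1)}$ against all Markov orders $k$, with $\alpha_0\ge\alpha_1\ge\cdots\ge0$, exactly when $\alpha_0+\sum_{k\ge1}2^{k-1}\alpha_k\le1$ for the 0–1 loss, and exactly when $2^j\alpha_j+\sum_{k>j}2^{k-2}\alpha_k\le1$ for all $j$ for the self-information loss. Hence deterministic machines cannot keep even a constant fraction of the optimal exponent at every order. Clocked machines with random transitions can.**

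***Index Terms*—Finite-state prediction, individual sequences, Markov order, saturated counter, twice-universal coding, universal prediction.**

## I. Introduction

Universal prediction deals with two kinds of ignorance: the parameters of a model may be unknown, and so may the model itself. A basic lesson of the theory is that the second kind is cheap. A mixture over a countable list of models codes every sequence as well as the universal code for any one of them, up to an additive constant for that model [18], [21], [22]. Such schemes are called twice universal.

Meron and Feder [13] studied universal predictors that have only $K$ states. For the 0–1 loss and a known Markov order $k$, they showed that the best regret of a deterministic machine is of order $K^{-1/2^k}$. They closed by asking for finite-memory twice-universal predictors, and for a $K$-state treatment of prediction with expert advice.

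There is a natural reason to hope that an unknown model stays cheap. A machine might keep the statistics of the model that currently fits best, and reuse the same memory when another model takes over. The state counts of the models would then add. A mixture keeps all the statistics at once, so its state counts multiply.

We show that deterministic machines must pay a multiplicative cost, and we compute it. The sharp results are for *clocked* machines, whose rules may depend on time. The lower bounds therefore cover time-invariant machines too, and each construction has a time-invariant version with one more counter. The results are as follows.

1) *A converse for every machine.* In a $d$-parameter family, the predictors against which a $K$-state machine has regret at most $\delta$ fill a volume $O(K\delta^d)$ (Theorem 1).

2) *The 0–1 loss.* We assign an arbitrary regret to each of a set of 0/1-valued predictors driven by a common irreducible aperiodic machine. We find the least number of states of a clocked machine up to polylogarithmic factors (Theorem 2). The same formula holds for binary expert advice.

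3) *The self-information loss.* We do the same for any finite family of finite-state models driven by such a machine, nested or not, with reference probabilities bounded away from 0 and 1 (Theorem 3). The formula is different, because here part of the memory can be reused.

4) *Unknown Markov order.* We find all the regret exponents that clocked machines can attain simultaneously (Theorem 4). To serve the orders $0,\ldots,L$ at their separately optimal exponents, the number of memory *bits* must be multiplied by exactly $1+L/2$ for the 0–1 loss, and by exactly $1+L/4$ for the self-information loss. With random transitions and a clock, a factor independent of $L$ suffices.

Section II fixes notation and Section III reviews earlier work. Section IV proves the converse. Sections V and VI treat the two losses, Section VII applies the results to unknown models, and Section VIII concludes.

## II. Definitions and Notation

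The data are bits $x_1,x_2,\ldots$, and $y_t=2x_t-1$. A deterministic $K$-state machine $U$ has a state $\sigma_t\in\{1,\ldots,K\}$, a fixed initial state, and rules

$$p_t=\chi_t(\sigma_t)\in[0,1],\qquad \sigma_{t+1}=\phi_t(\sigma_t,x_t).$$

We call such a machine *clocked*. It is *time invariant* in the special case where the rules do not depend on $t$.

As in [13], the 0–1 loss is the error probability of guessing "1" with probability $p$, namely $|p-x|=x-yp$. The last expression defines it for all real $p$. The self-information loss is $-\ln p$ if $x=1$ and $-\ln(1-p)$ if $x=0$.

The reference predictors are driven by a fixed *context machine*. It has $d$ states, called contexts, and a transition rule $s_{t+1}=s_t\cdot x_t$. We assume that for some $L$, every context can be reached from every context by a word of length exactly $L$. In other words, the machine is irreducible and aperiodic. In the main example, $s_t$ consists of the last $L$ bits and $d=2^L$.

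A vector $\theta\in[0,1]^d$ defines the predictor $p_t=\theta(s_t)$. We write $e_s$ for the unit vectors of $\mathbb R^d$, $|\cdot|$ for the Euclidean norm, and

$$X_t=y_te_{s_t}.$$

A *model* is a partition of the contexts in which the cell of $s\cdot x$ is determined by $x$ and the cell of $s$. Its cells are thus the states of a smaller machine. We identify a model with the subspace $V\subseteq\mathbb R^d$ of vectors that are constant on its cells. In the main example, each Markov order $k\le L$ is a model of dimension $2^k$.

For the self-information loss we fix $\tau\in(0,1/2)$ and restrict the reference predictors to $[\tau,1-\tau]^d$. Lower bounds for these classes also hold for the unrestricted classes.

Let $\mathcal L$ denote cumulative loss. The regret against a class $B$ is

$$R(U,B)=\limsup_{n\to\infty}\ \max_{x_1^n}\ \sup_{\theta\in B}\frac{\mathcal L(U,x_1^n)-\mathcal L(\theta,x_1^n)}{n}.$$

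We write $R(U,\theta)$ when $B=\{\theta\}$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the context machine, on $\tau$, and on the number of models, but never on $K$ or on the prescribed regrets.

## III. Previous Results

For a known order, the upper bound in [13] uses one linear output saturated counter (LOSC) per context. The lower bound attaches a vector of future predictions to each state and finds a gap between these vectors. Theorem 1 develops that idea. Later work on deterministic machines considered constant reference predictors, for binary [9] and real-valued [4] data. Time-varying machines and the counter with reset appear in [16]. See [1] for the probabilistic setting, and [20] for lower bounds on counting by clocked machines. These works do not treat several models with different regrets.

Without a memory constraint, unequal regrets against different experts were studied in [6], [10], [11]. We use two ideas from online learning. Exponential betting potentials give very small regret against one distinguished predictor [10], [12], and the outputs of learners with this property can be added [3]. We also use the standard analysis of following the regularized leader (see [2]) and the exponential-family coordinates of Markov chains [8].

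The memory needed for expert advice has been studied mainly when the number of experts is large [14], [19], [23]. Here the class is fixed, and the question is the exact power of the regrets.

## IV. A Volume Inequality

The following converse resembles Rissanen's [17], in that it limits the set of parameters at which a universal scheme can do well.

*Theorem 1:* Let $\Theta=\mathbb R^d$ for the 0–1 loss, and let $\Theta=[\tau,1-\tau]^d$ for the self-information loss. Every clocked $K$-state machine satisfies

$$\operatorname{vol}\{\theta\in\Theta:R(U,\theta)\le\delta\}\le CK\delta^d\qquad\text{for all }\delta>0.$$

*Proof:* For the 0–1 loss, put $\tau=1/2$. For each pair of contexts $s,s'$, fix a word of length $L$ that leads from $s$ to $s'$. Divide time into blocks of length $L+1$.

Suppose block $j$ starts in machine state $\sigma$ and context $s$. Let $v(s')$ be the machine's prediction after the word chosen for $(s,s')$. As $\sigma$ and $s$ vary, the vector $v$ ranges over a set $S_j\subseteq[0,1]^d$ of at most $dK$ points. This set does not depend on $\theta$.

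Given $\theta$, draw the first $L$ bits of the block at random. Use fair bits for the 0–1 loss, and the law $\theta$ for the self-information loss. The expected regret on these bits is zero in the first case and a divergence in the second, so it is nonnegative.

Let the last bit be 1 if $\theta(s_t)\ge p_t$, and 0 otherwise. Under either loss its regret is at least $|\theta(s_t)-p_t|$. Each chosen word has probability at least $\tau^L$. Hence some block has regret at least $\tau^L\|\theta-v\|_\infty$. Concatenating such blocks gives

$$R(U,\theta)\ge\frac{\tau^L}{L+1}\limsup_{n\to\infty}\frac1n\sum_{j=1}^n\operatorname{dist}_\infty(\theta,S_j).\tag{1}$$

Put $a=3(L+1)\tau^{-L}\delta$. The points within distance $a$ of $S_j$ have volume at most $dK(2a)^d$. Suppose that $R\le\delta$ on a bounded set of at least twice this volume. On that set, each distance in (1) has average at least $a/2$. The distances are uniformly bounded there, so the reverse Fatou lemma shows that $R$ has average at least $3\delta/2$. This is a contradiction. □

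## V. Prediction With Several Regrets for the 0–1 Loss

Let $b_0,\ldots,b_N\in\{0,1\}^d$ be predictors with prescribed regrets $0<\epsilon_0\le\cdots\le\epsilon_N\le1$. Define

$$J=\{i\ge1:\ b_i\text{ is not in the affine hull of }b_0,\ldots,b_{i-1}\},\qquad P=\prod_{i\in J}\frac1{\epsilon_i}.$$

Let $J'=\{i\in J:\epsilon_i>\epsilon_0\}$. Let $\epsilon_*=\min_{i\in J'}\epsilon_i$, with $\epsilon_*=1$ if $J'$ is empty.

*Theorem 2:* Under the 0–1 loss, consider the requirement $R(U,b_i)\le\epsilon_i$ for all $i$.

a) Every clocked machine that meets it has at least $cP$ states.

b) A clocked machine meets it with at most $CP\ln^{|J'|}(3/\epsilon_0)$ states.

c) A time-invariant machine meets it with at most $CP\epsilon_*^{-1}\ln^{|J'|}(3/\epsilon_0)$ states.

### A. The Leaky Counter

A LOSC with about $1/\epsilon$ states can lose at a rate of order $\epsilon$ against *every* reference predictor. A coarse LOSC would therefore spoil the guarantees of the finer ones. We use instead a counter whose output grows exponentially and whose content leaks slowly toward zero.

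Fix an integer $q\ge1$ and numbers $0<\kappa\le1/(100q)$ and $\beta>0$. Let $\psi(z)=\beta\cosh(\kappa z)$. The counter starts at $z_1=0$. At time $t$ it outputs $v_t=\psi'(z_t)$ and adds an input $g_t\in[-2,2]$ to its content. If $q$ divides $t$ and the sum has absolute value at least 1, the sum is then moved one unit toward zero. The result is $z_{t+1}$. Write $\psi_t=\psi(z_t)$.

*Lemma 1:* We have $|v_t|\le\kappa\psi_t$ and $|v_{t+1}-v_t|\le4\kappa^2\psi_t$. Moreover, for every $T$,

$$\Big|\sum_{t\le T}g_t\Big|\le|z_{T+1}|+\frac Tq,\tag{2}$$

$$\sum_{t\le T}g_tv_t\ge\frac12\psi_{T+1}+\frac{\kappa}{2q}\sum_{t\le T}\psi_t-\beta(T+1).\tag{3}$$

The proof is in Appendix I.

### B. Proof of Theorem 2

Put $a_j=b_j-b_0$ for $j\in J$.

*Lower bound:* The function $R(U,\cdot)$ is convex and 1-Lipschitz, because the regret on each sequence is affine and 1-Lipschitz in $\theta$. Complete the $a_j$ to a basis of $\mathbb R^d$ with unit vectors $e_s$. The regret is at most $2\epsilon_0$ at each of the points

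$$b_0,\qquad b_0+(\epsilon_0/\epsilon_j)a_j,\qquad b_0+\epsilon_0e_s,$$

and hence on their convex hull. The basis is integral, so this simplex has volume at least $\epsilon_0^dP/d!$. Theorem 1 gives a).

*The machine:* Each predictor has an expansion $b_i=b_0+\sum_{j\in J}c_{ij}a_j$, with $c_{ij}=0$ for $j>i$. The coefficients satisfy $|c_{ij}|\le\Gamma$ for some $\Gamma\ge1$ that depends only on $d$.

The machine stores the context and one integer counter for each $j\in J$.

- For $j\in J'$ it uses a leaky counter. Here $q$ is the power of two in $[1/\epsilon_j,2/\epsilon_j)$, $\kappa=1/(100q)$, and $\beta=\epsilon_0$.
- For the other $j$ it uses a LOSC, which has no leak and outputs $\epsilon_0z$.

Let $M_j$ be the least positive integer at which the output of counter $j$ is at least $\Gamma$. The counter ignores an input that would take it outside $[-M_j,M_j]$, treating that input as 0. We have $M_j\le C\epsilon_j^{-1}\ln(3/\epsilon_0)$ for a leaky counter and $M_j\le C/\epsilon_j$ for a LOSC.

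The machine forms the score

$$\hat p_t=b_0(s_t)+\sum_{j\in J}v_{j,t}a_j(s_t)$$

and predicts the point of $[0,1]$ nearest to it. If the resulting loss is zero, all counters receive $g_{j,t}=0$. Otherwise they receive $g_{j,t}=y_ta_j(s_t)\in\{-1,0,1\}$.

*Its regret:* When the loss is zero, the regret against $b_i$ at that step is nonpositive. Otherwise $y_tp_t\ge y_t\hat p_t$. In both cases the regret at time $t$ is at most

$$\sum_{j\in J}g_{j,t}(c_{ij}-v_{j,t}).$$

An ignored input contributes a nonpositive term, since then $g_{j,t}v_{j,t}\ge\Gamma$. For the remaining inputs of a leaky counter, (2) and (3) give

$$\sum_{t\le n}g_{j,t}(c_{ij}-v_{j,t})\le|c_{ij}|(M_j+n\epsilon_j)+\epsilon_0(n+1).$$

The same bound holds for a LOSC, because there $\sum g_t=z_{n+1}$ and $\sum g_tv_t=\frac{\epsilon_0}2\big(z_{n+1}^2-\sum g_t^2\big)$.

Since $c_{ij}\ne0$ implies $\epsilon_j\le\epsilon_i$, the regret against $b_i$ is at most $C\epsilon_i$. Running the construction with all the prescribed regrets divided by this constant proves b).

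The rules are periodic, with period equal to the largest $q$, which is at most $C/\epsilon_*$. Storing the time modulo this period proves c). □

### C. Expert Advice and the Role of the Clock

Suppose that $N+1$ experts announce arbitrary binary predictions, on which the machine's output and transition may depend.

*Corollary 1:* Under the 0–1 loss, the least number of states of a clocked machine with regrets $\epsilon_0\le\cdots\le\epsilon_N\le1$ against the experts is $1/(\epsilon_1\cdots\epsilon_N)$, up to a factor polylogarithmic in $1/\epsilon_0$. For a common regret $\epsilon$ it is $\Theta(\epsilon^{-N})$, with or without a clock.

*Proof:* Take the advice vector as the context. The experts are its coordinate functions, which are affinely independent. The upper bound above never used the rule by which contexts evolve. For the lower bound, let the advice be the last $N+1$ bits, which multiplies the number of states by $2^{N+1}$, and apply Theorem 2. □

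The extra factor in Theorem 2c) cannot be removed in general.

*Proposition 1:* Suppose a time-invariant machine has 0–1 regrets at most $\epsilon_0$ and $\epsilon_1$ against the constant predictors 0 and 1. Then $K\ge1/(4\epsilon_0+32\epsilon_1^2)$.

*Proof:* For $\theta\in[0,1/2]$, use the threshold sequence of [13], in which $x_t=1$ exactly when $p_t<\theta$. The machine enters a cycle of $n$ distinct states. On this cycle let $Z=\sum y_t$ and $r=\frac1n\sum|p_t-\theta|$. The two regret bounds give

$$r-\theta Z/n\le\epsilon_0,\qquad r+(1-\theta)Z/n\le\epsilon_1.$$

If $Z\le0$, some state has an output within $\epsilon_0$ of $\theta$. The set of such $\theta$ has measure at most $2K\epsilon_0$.

If $Z\ge1$, then $r\le\epsilon_1$ and $n\ge1/(2\epsilon_1)$. So at least $1/(4\epsilon_1)$ states have outputs within $2\epsilon_1$ of $\theta$. The set of such $\theta$ has measure at most $16K\epsilon_1^2$. The two sets cover $[0,1/2]$, which proves the claim. □

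For $\epsilon_0=\epsilon_1^2$, the number of states is therefore about $\epsilon_1^{-1}$ with a clock and about $\epsilon_1^{-2}$ without one.

## VI. Coding With Several Models

Let $V_1,\ldots,V_N$ be models, let $B_i=V_i\cap[\tau,1-\tau]^d$, and prescribe regrets $\epsilon_i\in(0,1]$. Put $\epsilon=\min_i\epsilon_i$. For $\gamma\in[0,\infty)^N$, write $\gamma_*=\max_i\gamma_i$ and define

$$H_+(\gamma)=\frac12\int_0^{\gamma_*}\dim\Big(\sum_{i:\gamma_i>z}V_i\Big)dz,\qquad H_\cap(\gamma)=\frac12\int_0^{\gamma_*}\dim\Big(\bigcap_{i:\gamma_i>z}V_i\Big)dz.$$

Call $\gamma$ *admissible* if $\gamma_i\le\ln(1/\epsilon_i)$ for all $i$. Taking maxima over admissible $\gamma$, set

$$Q=\max e^{H_+(\gamma)+H_\cap(\gamma)},\qquad Q'=\max e^{H_+(\gamma)+H_\cap(\gamma)+\gamma_*}\le Q/\epsilon.$$

*Theorem 3:* Under the self-information loss, consider the requirement $R(U,B_i)\le\epsilon_i$ for all $i$.

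a) Every clocked machine that meets it has at least $cQ$ states.

b) A clocked machine meets it with at most $CQ\ln^C(3/\epsilon)$ states.

c) A time-invariant machine meets it with at most $CQ'\ln^C(3/\epsilon)$ states.

When all the regrets are equal, $Q=\epsilon^{-D}$. Here $D$ is the largest value, over nonempty subfamilies, of the average of two dimensions: that of the sum and that of the intersection.

The two terms have a simple meaning. When several models fit the data, the estimated parameter lies near their intersection, and $e^{H_\cap}$ counts its possible locations. At each location the machine must keep statistics for all these models, and $e^{H_+}$ counts the values of those statistics.

### A. Coordinates and Geometry

We first choose coordinates in which the cumulative loss is linear in the data, up to bounded terms.

*Lemma 2:* There are a diffeomorphism $u\mapsto\theta_u$ from $\mathbb R^d$ onto $(0,1)^d$ and smooth functions $F(u)$ and $h_u(s)$ with the following properties.

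1) The loss of $\theta_u$ at time $t$ is $f_t(u)+h_u(s_t)-h_u(s_{t+1})$, where $f_t(u)=F(u)-\langle u,X_t\rangle$.

2) We have $\theta_0\equiv1/2$. For every model $V$, $u\in V$ if and only if $\theta_u\in V$.

3) The function $F$ is convex, and $\nabla F(u)$ is a convex combination of the vectors $\pm e_s$. On each fixed ball, there are constants $c_F,C>0$ such that

$$c_F|v-u|^2\le F(v)-F(u)-\langle\nabla F(u),v-u\rangle\le C|v-u|^2.\tag{4}$$

The proof is in Appendix II. From now on we refer to a predictor by its coordinate $u$.

Given positive numbers $\rho_i$, an *ordered basis* is built as follows. Go through the models in order of increasing $\rho_i$. For each model go through the indicator vectors of its cells, and keep a vector if it is independent of those already kept. Call the kept vectors $a_j$, and put $\lambda_j=\rho_i$ if $a_j$ was taken from $V_i$. Every $V_i$ lies in the span of the $a_j$ with $\lambda_j\le\rho_i$.

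*Lemma 3:* Let $0<\rho_1\le\cdots\le\rho_N\le1$ and $\gamma_i=-2\ln\rho_i$. Then $\prod_j\lambda_j^{-1}=e^{H_+(\gamma)}$. Further, let

$$\Omega=\{\mu:\ |\mu|\le1,\ \operatorname{dist}(\mu,V_i)\le\rho_i\text{ for all }i\}.$$

Then $\Omega\cap V_1$ contains a $\rho_1$-separated set of at least $ce^{H_\cap(\gamma)}$ points. For $0<a\le1$, every $a\rho_1$-separated subset of $\Omega$ has at most $Ca^{-d}e^{H_\cap(\gamma)}$ points.

*Proof:* A vector taken from $V_i$ contributes $\gamma_i/2$ to $H_+$. This proves the first claim.

Put $W_0=\mathbb R^d$ and $W_i=V_1\cap\cdots\cap V_i$, and choose an orthonormal basis adapted to this chain. Consider the box centered at 0 with half-width $\rho_i$ in the directions of $W_{i-1}\cap W_i^\perp$, and half-width 1 in the directions of $W_N$.

Both $\operatorname{dist}(\mu,W_i)$ and $\max_{k\le i}\operatorname{dist}(\mu,V_k)$ are norms on $\mathbb R^d/W_i$, so they are equivalent. Hence $\Omega$ lies between two constant multiples of the box.

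Every half-width is at least $\rho_1$, with equality in the directions orthogonal to $V_1$. The ratios of the half-widths to $\rho_1$ have product $e^{H_\cap(\gamma)}$. A grid in $V_1$ now gives the lower bound, and a comparison of volumes gives the upper bound. □

### B. Lower Bound

*Proof of Theorem 3a):* Fix an admissible $\gamma$. Put $\rho_i=e^{-\gamma_i/2}$, so that $\epsilon_i\le\rho_i^2$. Number the models so that $\rho_1\le\cdots\le\rho_N$, and let $\delta=\rho_1^2$. Choose $c_0\in(0,1]$ such that $\theta_u\in[\tau,1-\tau]^d$ whenever $|u|\le c_0$.

Write $R(u)=R(U,\theta_u)$. By Lemma 2,

$$R(u)+F(u)=\limsup_n\max_{x_1^n}\frac1n\Big[\mathcal L(U,x_1^n)+\Big\langle u,\sum_{t\le n}X_t\Big\rangle\Big].$$

This function is convex and 1-Lipschitz.

Take the separated subset of $V_1$ from Lemma 3, scaled by $c_0/2$. For each of its points $\mu$, define the convex function

$$E(u)=R(u)+F(u)-F(\mu)-\langle\nabla F(\mu),u-\mu\rangle.$$

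We have $E(\mu)\le\delta$. By (4), $R(u)\le E(u)\le R(u)+C|u-\mu|^2$ for $|u|\le c_0$.

Let $a_j$ be a vector of the ordered basis, taken from $V_i$. Let $\mu_i$ be the projection of $\mu$ on $V_i$. For small $c$, the segment $\{\mu_i+ta_j:|t|\le c\rho_i\}$ consists of predictors in $B_i$ and lies within $C\rho_i$ of $\mu$. So $E\le C\rho_i^2$ on it.

Shrink this segment toward $\mu$ by the factor $\delta/\rho_i^2$. By convexity, $E\le C\delta$ on the new segment. It is parallel to $a_j$, has length at least $c\delta/\lambda_j$, and lies within $C\sqrt\delta$ of $\mu$.

Complete the ordered basis with unit vectors. In each new direction, the Lipschitz property gives a segment through $\mu$ of length $c\delta$ on which $E\le C\delta$.

The Minkowski average of these $d$ segments is a parallelepiped on which $R\le E\le C\delta$. Its volume is at least $c\delta^de^{H_+}$. It lies in the ball $|u|\le c_0$ and within $C\sqrt\delta$ of $\mu$. The points $\mu$ are $c\sqrt\delta$-separated, so the parallelepipeds have bounded overlap. Therefore

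$$\operatorname{vol}\{|u|\le c_0:R(u)\le C\delta\}\ge c\delta^de^{H_++H_\cap}.$$

On this ball, the map $u\mapsto\theta_u$ changes volumes by a bounded factor. Theorem 1 gives $K\ge ce^{H_++H_\cap}$. □

### C. The Machine

The machine works in *epochs*, and between epochs it forgets everything except the context. An epoch consists of *phases* whose scale doubles each time. In a phase, the machine keeps exact statistics for the models near its current estimate and watches the other models with leaky counters. It resets only when it has met every prescribed regret on the current epoch.

Let $\Delta$ bound $|u|$ over all reference predictors. Put $\Lambda=C_1\ln(3/\epsilon)$, where $C_1$ is a large constant chosen last. The constants in the regret analysis do not depend on $C_1$. Choose an integer $m_0$ with

$$\Lambda/4<m_0(\Delta^2+1)\le\Lambda/2.$$

Phase $k$ has a *scale* $m=2^km_0$ and a *center* $\mu\in m^{-1/2}\mathbb Z^d$. Phase 0 has center 0. Put

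$$\rho_i^2=\epsilon_i+\operatorname{dist}(\mu,V_i)^2,\qquad r=\sqrt{\Lambda/m}.$$

Within a phase, time is counted from 1. The phase proceeds as follows.

1) *Test.* If $\rho_i\ge r$ for all $i$, end the epoch. This never happens in phase 0, where $m\rho_i^2\le\Lambda/2$.

2) *Classify.* Call model $i$ *near* if $\rho_i\le\Lambda^2r$, and *far* otherwise. Take the ordered basis for the $\rho_i$, and call $a_j$ near or far according to its model. The near vectors span the sum $W$ of the near models. Let $\nu$ be the projection of $\mu$ on $W$, so that $|\mu-\nu|<r$. Put $\xi=\nabla F(\nu)$ and $Z_t=\sum_{t'\le t}(X_{t'}-\xi)$.

3) *Track the near models.* Store $\langle a_j,Z_t\rangle$ for each near $a_j$. Together with $t$, these numbers determine the minimizer $u_{t+1}$ over $W$ of
$$G_t(u)=\frac m2|u-\nu|^2+\sum_{t'\le t}f_{t'}(u).$$
In particular, $u_1=\nu$.

4) *Watch the far models.* For each far $a_j$, run a leaky counter with input $g_{j,t}=\langle a_j,X_t-\xi\rangle\in[-2,2]$ and parameters
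$$q_j=\lceil\Lambda/\lambda_j\rceil,\qquad\kappa_j=\frac1{\Lambda^2q_j},\qquad\beta=\frac1m.$$

5) *Predict* with the coordinate $w_t=u_t+\sum_{j\text{ far}}v_{j,t}a_j$.

6) *Abort or complete.* After step $T$, abort the phase and end the epoch if $|u_{T+1}-\nu|\ge2r$ or some $\psi_{j,T+1}\ge2\Lambda$. If there is no abort, complete the phase at a length $T\in[Am,2Am]$, specified in Section VI-E. The next center $\mu^+$ is a point of $(2m)^{-1/2}\mathbb Z^d$ nearest to $u_{T+1}$.

To choose $A$, note that $|\mu^+-\nu|\le3r$ when $\Lambda\ge d$. The values of $r$ decrease geometrically from a value below $2\sqrt{\Delta^2+1}$. Also $|v_{j,t}|\le2/\Lambda$ at every step that is played. Hence all the centers, and all the points $\nu$, $u_t$ and $w_t$ used in play, lie in a ball whose radius depends only on $\Delta$ and $d$. Enlarge this ball by $\Delta+2$, take $c_F$ in (4) for the enlarged ball, and fix an integer $A\ge\max(1,4/c_F)$.

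A phase passes the test only if $m<\Lambda/\epsilon$. So an epoch has bounded length and at most $C\ln(3/\epsilon)$ phases.

### D. The Regret of the Machine

*Lemma 4:* In a phase of length $T$, whether aborted or completed, the loss of the machine is at most

$$\min_WG_T-\frac12\sum_{j\text{ far}}\psi_{j,T+1}+C.\tag{5}$$

Throughout the phase, including its end,

$$|\langle a_j,Z_t\rangle|\le Cmr\quad(j\text{ near}),\qquad|z_{j,t}|\le C\Lambda^4/\lambda_j\quad(j\text{ far}).\tag{6}$$

*Proof:* Each $f_t$ is convex and 2-Lipschitz, and $G_t$ is $m$-strongly convex. Hence $|u_{t+1}-u_t|\le2/m$, and

$$\min_WG_t\ge\min_WG_{t-1}+f_t(u_{t+1})\ge\min_WG_{t-1}+f_t(u_t)-4/m.$$

Summing gives $\sum_{t\le T}f_t(u_t)\le\min_WG_T+C$.

Summing the $h$ terms of Lemma 2 by parts bounds the loss of the machine by

$$\sum_{t\le T}f_t(w_t)+C\sum_{t<T}|w_{t+1}-w_t|+C.$$

For $t\le T$ we have $|u_t-\nu|<2r$ and $\psi_{j,t}<2\Lambda$. By Taylor's theorem and Lemma 1,

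$$f_t(w_t)\le f_t(u_t)+\sum_{j\text{ far}}\big[-g_{j,t}v_{j,t}+C\kappa_j\psi_{j,t}(r+\Lambda\kappa_j)\big],$$

$$|w_{t+1}-w_t|\le\frac2m+C\sum_{j\text{ far}}\kappa_j^2\psi_{j,t}.$$

For far $j$ we have $\Lambda^2r<\lambda_j\le C$, so $q_j\le2\Lambda/\lambda_j$ and $r+\Lambda\kappa_j\le3/(\Lambda q_j)$. For large $C_1$, the error terms of counter $j$ therefore total at most $\kappa_j\psi_{j,t}/(2q_j)$ per step. The middle term of (3) pays for them. Since $\beta(T+1)\le C$, we obtain (5).

The optimality condition for $u_{t+1}$ says that $Z_t$ and

$$m(u_{t+1}-\nu)+t\big(\nabla F(u_{t+1})-\xi\big)$$

have the same projection on $W$. Since $|u_{t+1}-\nu|\le2r+2/m\le4r$, the first bound in (6) follows.

Finally, $\psi_{j,t}<2\Lambda$ implies $\kappa_j|z_{j,t}|\le\ln(4\Lambda m)\le\Lambda$. The last step changes $z_j$ by at most 3. This gives the second bound. □

Let $u$ be a reference predictor in model $i$. Its *credit* $\Phi_i(u)$ is $\epsilon_i$ times the elapsed length of the epoch, minus the machine's cumulative regret against $u$ in the epoch.

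*Lemma 5:* When an epoch ends, all credits are nonnegative.

*Proof:* We show by induction that at the start of phase $k$,

$$\Phi_i(u)\ge m\big(\epsilon_i+|u-\mu|^2\big)-\Lambda_k,\qquad\Lambda_k=\Lambda/2+kC_2,\tag{7}$$

where $C_2$ is a constant chosen below. By the bound on the number of phases, a large $C_1$ ensures $\Lambda_{k+1}\le\Lambda$ for every phase that passes the test.

For $k=0$, (7) follows from the choice of $m_0$. If the test ends the epoch, (7) shows that all credits are nonnegative. Otherwise let the phase have length $T$, and let $\Phi_i^+(u)$ be the credit at its end. The loss of $u$ in the phase is at least $\sum f_t(u)-C$.

*Near models.* Here $u\in W$, so $|u-\mu|\ge|u-\nu|$. By (4),

$$G_T(u)-\min_WG_T\ge\Big(\frac m2+c_FT\Big)|u-u_{T+1}|^2.$$

Together with (5) and (7), this gives

$$\Phi_i^+(u)\ge(m+T)\epsilon_i+\frac m2|u-\nu|^2+\Big(\frac m2+c_FT\Big)|u-u_{T+1}|^2+\frac12\sum_{j\text{ far}}\psi_{j,T+1}-\Lambda_k-C.$$

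Take $C_2=C+d$, with $C$ as in this display.

If the phase aborts because $|u_{T+1}-\nu|\ge2r$, the quadratic terms sum to at least $mr^2=\Lambda$. If it aborts because of a counter, the counter term is at least $\Lambda$. In both cases $\Phi_i^+(u)\ge0$.

If the phase is completed, then $m+T\ge2m$ and $c_FT\ge4m$. Also

$$4m|u-u_{T+1}|^2\ge2m|u-\mu^+|^2-d.$$

Thus (7) holds for the next phase.

*Far models.* Put $\varrho^2=\epsilon_i+|u-\mu|^2$. Then $\varrho\ge\rho_i>\Lambda^2r$, so $m\varrho^2>\Lambda^5$. We have $\min_WG_T\le\sum f_t(\nu)$, and by (4),

$$\sum_{t\le T}\big[f_t(u)-f_t(\nu)\big]\ge c_FT|u-\nu|^2-\langle u-\nu,Z_T\rangle.\tag{8}$$

The vector $u-\nu$ lies in $W+V_i$. It is therefore a combination of those $a_j$ that have $\lambda_j\le\rho_i$. Its coefficients are at most $C\varrho$ in absolute value, since $|u-\nu|\le2\varrho$ and only finitely many bases can occur.

For a near $a_j$, (6) gives $|\langle a_j,Z_T\rangle|\le Cm\varrho/\Lambda^2$. For a far $a_j$ in the combination, (2), (6) and $m\lambda_j^2>\Lambda^5$ give

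$$|\langle a_j,Z_T\rangle|\le\frac{C\Lambda^4}{\lambda_j}+\frac T{q_j}\le\frac{Cm\lambda_j}\Lambda\le\frac{Cm\varrho}\Lambda.$$

So the inner product in (8) is at most $Cm\varrho^2/\Lambda$. For large $C_1$, (5), (7) and (8) yield

$$\Phi_i^+(u)\ge\frac12m\varrho^2+T\epsilon_i+c_FT|u-\nu|^2\ge0.$$

This settles an abort. If the phase is completed, then $|\mu^+-\nu|\le3r$, so

$$c_FT|u-\nu|^2\ge2m|u-\mu^+|^2-36\Lambda.$$

We may assume $c_F\le1$, so that $T\ge4m$. The term $m\varrho^2/2$ exceeds $36\Lambda$, and (7) again holds for the next phase. □

Sum Lemma 5 over the epochs. The last, unfinished epoch contributes a bounded amount. Hence $R(U,B_i)\le\epsilon_i$ for all $i$.

### E. The Number of States

*Proof of Theorem 3b) and c):* A state records the context, the scale, the center, the elapsed time in the phase, and the quantities in (6). Fix the scale, the center and the elapsed time $t$. Each quantity in (6) then lies in the known coset $\mathbb Z-t\langle a_j,\xi\rangle$. So (6) bounds the number of values it can take.

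Round $\max(\rho_i,m^{-1/2})$ up to a power of two, cap the result at 1, and call it $\bar\rho_i$. The vector $\gamma_i=-2\ln\bar\rho_i$ is admissible. There are at most $\Lambda^C$ choices of $m$ and $\bar\rho$. Fix one of them.

Rounding preserves order, so the basis of the phase is also an ordered basis for $\bar\rho$. Write $\bar\lambda_j$ for the corresponding values. By (6) and the definition of a near model, quantity $j$ takes at most $\Lambda^C/\bar\lambda_j$ values. By Lemma 3, the quantities together take at most $\Lambda^Ce^{H_+(\gamma)}$ values.

The centers that give this $\bar\rho$ lie in a constant multiple of the set $\Omega$ of Lemma 3. They are $m^{-1/2}$-separated, and the test ensures

$$\min_i\bar\rho_i\le2\sqrt{\Lambda/m}.\tag{9}$$

By Lemma 3 there are at most $\Lambda^Ce^{H_\cap(\gamma)}$ of them.

It remains to record the elapsed time. The time-invariant machine completes a phase at $T=Am$ and counts the steps. By (9), $Am\le\Lambda^Ce^{\gamma_*}$. This proves c).

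The clocked machine completes a phase at the first step at which $T\ge Am$ and the absolute time is a multiple of $Am$. A phase $k\ge1$ then starts just after a multiple of $Am/2$ and lasts at most $2Am$ steps. Given the absolute time, its elapsed time has at most five possible values. In phase 0 it has at most $C\Lambda$. This proves b). □

## VII. The Cost of an Unknown Model

### A. Unknown Markov Order

Let $\mathcal M_k$ be the class of order-$k$ Markov predictors, with probabilities in $[\tau,1-\tau]$ for the self-information loss. A sequence of $K$-state machines $U_K$ *attains* the exponents $(\alpha_k)$ if, for each fixed $k$,

$$R(U_K,\mathcal M_k)\le K^{-\alpha_k+o(1)}\qquad(K\to\infty).$$

The classes are nested, so we may assume $\alpha_0\ge\alpha_1\ge\cdots\ge0$.

*Theorem 4:* Deterministic clocked machines attain $(\alpha_k)$ under the 0–1 loss if and only if

$$\alpha_0+\sum_{k\ge1}2^{k-1}\alpha_k\le1.\tag{10}$$

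They attain $(\alpha_k)$ under the self-information loss if and only if

$$2^j\alpha_j+\sum_{k>j}2^{k-2}\alpha_k\le1\qquad\text{for every }j\ge0.\tag{11}$$

For time-invariant machines these conditions are necessary. They become sufficient when $\alpha_1$ is added to the left side of (10), and $\alpha_j$ to the left side of (11).

*Proof:* Consider the orders up to $L$, with regrets $\epsilon_0\le\cdots\le\epsilon_L\le1$ now indexed by order.

For the 0–1 loss it suffices, by linearity, to compete with the 0/1-valued predictors. List them by the least order that contains them. The set $J$ of Theorem 2 has one member of order 0 and $2^{k-1}$ members of each order $k\ge1$. Hence

$$P=\epsilon_0^{-1}\prod_{k=1}^L\epsilon_k^{-2^{k-1}},\qquad\epsilon_*\ge\epsilon_1.$$

For the self-information loss, take an admissible $\gamma$ and an order $j$ with $\gamma_j=\gamma_*$. Every intersection in $H_\cap$ has dimension at most $2^j$. The sum at level $z$ has dimension at most $\max\{2^k:\ln(1/\epsilon_k)>z\}$. Thus

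$$H_++H_\cap\le2^j\ln\frac1{\epsilon_j}+\sum_{k=j+1}^L2^{k-2}\ln\frac1{\epsilon_k}.$$

Equality holds when $\gamma_k=0$ for $k<j$ and $\gamma_k=\ln(1/\epsilon_k)$ for $k\ge j$. So $\ln Q$ is the maximum of the right side over $j$. For $\ln Q'$, add $\ln(1/\epsilon_j)$ before maximizing.

For necessity, apply Theorems 2a) and 3a) to the orders $k\le L$ that have $\alpha_k>0$, with $\epsilon_k=K^{-(1-\zeta)\alpha_k}$. Let $K\to\infty$, then $\zeta\to0$, then $L\to\infty$.

For sufficiency, use the same regrets for all $k\le L$. For fixed $L$ and $\zeta>0$, the constructions have at most $K$ states once $K$ is large. Let $L\to\infty$ and $\zeta\to0$ slowly enough with $K$. □

For a known order $k$, the best exponent of a clocked machine is $2^{-k}$ under either loss. Let $\eta_k=2^k\alpha_k$ be the fraction of this exponent that a machine keeps. Conditions (10) and (11) imply, respectively,

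$$\sum_k\eta_k\le2\qquad\text{and}\qquad\sum_k\eta_k\le4.$$

So no positive fraction can be kept at all orders. The same conclusion holds within the class of time-invariant machines, whose best exponent for a known order is at least $1/(2^k+1)$ by Theorems 2 and 3.

The conditions also show that $\eta_j=1$ forces $\alpha_{j+1}=0$. Machines that attain the exponent $2^{-j}$ at order $j$ have no polynomial guarantee at the next order.

The largest fraction that can be kept at all the orders $0,\ldots,L$ is as follows.

| Loss | Clocked | Time invariant |
|---|---|---|
| 0–1 | $2/(L+2)$ | between $2/(L+3)$ and $2/(L+2)$ |
| Self-information | $4/(L+4)$ | between $4/(L+8)$ and $4/(L+4)$ |

### B. Unknown Structure

When the models are not nested, the cost can be exponentially larger. For a word $w$ of length $L$, consider the string-matching machine that records the longest prefix of $w$ that is a suffix of the last $L$ bits. It is a model with at most $L+1$ cells, and one of its cells is $\{w\}$.

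If $w$ is known, a clocked machine attains regret $\epsilon$ with $\epsilon^{-(L+1)}$ states, up to polylogarithmic factors. With unlimited memory, not knowing $w$ adds at most $L$ bits to the total code length. With finite memory the situation is quite different.

*Corollary 2:* A clocked machine with regret at most $\epsilon\le1$ against all these models has at least $c\epsilon^{-2^L}$ states for the 0–1 loss, and at least $c\epsilon^{-2^{L-1}}$ states for the self-information loss.

*Proof:* The models contain the zero vector and every unit vector $e_w$, so their sum is $\mathbb R^{2^L}$. Apply Theorems 2a) and 3a). □

In particular, the 0–1 regret against all $S$-state predictors is at least $c_SK^{-1/2^{S-1}}$, where $c_S>0$ depends only on $S$. The corresponding lower bound in [13] is of order $K^{-1/S}$.

### C. Randomized Machines

Finally, allow random transitions. As in [13], the sequence is fixed in advance and the loss is averaged over the machine's randomness. The proof below uses a randomly chosen time scale, an idea from [5], [15].

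*Proposition 2:* Under either loss, randomized clocked machines attain $\alpha_k=2^{-k}/11$ for all $k$ simultaneously.

*Proof:* Fix $L$ and a list of $N$ predictors in $\mathcal M_L$. Their losses are bounded by a constant $C_0$. We first obtain regret $O(1/N)$ against this list with $O(N^{11})$ states.

Divide time into frames. Split each frame into $N^2$ equal blocks, and repeat this splitting until there are $N^4$ levels of splitting. Choose the frame length so that the smallest blocks have length $N^3$. Let $\pi(I)$ be the empirical distribution of $(s_t,x_t)$ on a block $I$.

Along the blocks that contain a uniformly random time, $\pi$ is a martingale of norm at most 1. Its squared increments therefore have total expectation at most 1. So for a uniformly random level, and a uniformly random block $I$ that is split at that level,

$$\mathbb E\max_{I'\text{ child of }I}|\pi(I')-\pi(I)|^2\le N^2/N^4=N^{-2}.\tag{12}$$

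The machine draws a level at the start of each frame. In each block of that level, it uses the $i$th child $I'$, for $i\le N$, to estimate the average loss of predictor $i$. When that predictor incurs loss $l$, a counter is incremented with probability $N^3l/(C_0|I'|)$. The counter saturates at $N^3$.

The counter value times $C_0/N^3$ estimates the average loss with mean square error at most $C_0^2/N^3$. Hence the largest of the $N$ errors has expectation $O(1/N)$.

The machine retains the best estimate and its index, and follows that predictor on the remaining children. Testing occupies a fraction $1/N$ of the time. Average losses are bounded linear functions of $\pi$, so (12) gives expected regret $O(1/N)$. The state consists of the context, the level, an index and two counter values, which is $O(N^{11})$ states.

Now let the list consist of a grid of at most $N/(L+1)$ points in each $\mathcal M_k$, $k\le L$. The mesh for order $k$ is $O(N^{-1/2^k})$, and the losses are Lipschitz. So the regret against $\mathcal M_k$ is $O(K^{-2^{-k}/11})$. Let $L$ grow slowly with $K$. □

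## VIII. Conclusion and Summary

For deterministic machines, an unknown model is expensive in memory even when it is almost free in code length. A guarantee against several models implies guarantees against their mixtures, and the volume inequality turns those guarantees into a lower bound on the number of states. With a clock, leaky counters meet this bound up to polylogarithmic factors, for both losses and for arbitrary prescribed regrets.

Several questions remain. For time-invariant machines, our bounds differ by the size of one counter. Proposition 1 shows that this counter is sometimes necessary, but we have not found the exact count in general. The upper bound for coding assumes reference probabilities bounded away from 0 and 1. It also assumes models whose next state is determined by the current state and bit, which excludes some context trees. Finally, our constants depend on the context machine, so the results do not describe models whose size grows quickly with $K$.

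## Appendix I: Proof of Lemma 1

We have $|\psi'|\le\kappa\psi$ and $\psi''=\kappa^2\psi$. In $q$ consecutive steps the content moves by at most $3q$, so $\psi$ changes by a factor of at most $e^{0.03}<1.04$. This gives the two bounds on $v_t$. At most $T/q$ leaks occur, which gives (2).

By Taylor's theorem,

$$g_tv_t\ge\psi(z_t+g_t)-\psi_t-3\kappa^2\psi_t.$$

When $q$ divides $t$, we claim that

$$\psi(z_t+g_t)-\psi_{t+1}\ge\kappa(\psi_{t+1}-2\beta).$$

If a leak occurs, convexity bounds the left side below by $|\psi'(z_{t+1})|\ge\kappa(\psi_{t+1}-\beta)$. If none occurs, the left side is zero and $\psi_{t+1}\le2\beta$. This proves the claim.

Summing over $t\le T$ gives

$$\sum g_tv_t\ge\psi_{T+1}-\beta-2\kappa\beta T+\kappa\sum_{q\mid t}\psi_{t+1}-3\kappa^2\sum\psi_t.$$

Compare each $\psi_t$ with the value at the end of its period, or with $\psi_{T+1}$ if that period is unfinished. This gives

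$$\sum\psi_t\le1.04\,q\Big(\sum_{q\mid t}\psi_{t+1}+\psi_{T+1}\Big).$$

Since $3\kappa^2\le0.03\kappa/q$ and $\kappa\le0.01$, inequality (3) follows. □

## Appendix II: Proof of Lemma 2

For $u\in\mathbb R^d$, define an operator on functions of the context by

$$(T_u\varphi)(s)=\sum_{x\in\{0,1\}}e^{yu(s)}\varphi(s\cdot x),\qquad y=2x-1.$$

Its matrix is primitive. Let $e^{F(u)}$ be its Perron eigenvalue and $e^{h_u}$ its positive eigenvector, normalized at one fixed context. Both are smooth in $u$. The formula

$$\ln P_u(x\mid s)=yu(s)-F(u)+h_u(s\cdot x)-h_u(s)\tag{13}$$

defines conditional probabilities. Put $\theta_u(s)=P_u(1\mid s)$. This gives property 1) and $\theta_0\equiv1/2$.

Conversely, let $\theta\in(0,1)^d$. Put $\omega(s)=\frac12\ln[\theta(s)(1-\theta(s))]$. Let $\Pi=T_0/2$, which is a primitive stochastic matrix, and let $\pi$ be its stationary law. Averaging (13) over $x$ shows that any representation of $\theta$ must satisfy $\omega+F=\Pi h-h$. This equation has the solution

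$$F=-\langle\pi,\omega\rangle,\qquad h=-\sum_{k\ge0}\Pi^k(\omega+F),$$

which is unique up to a constant added to $h$. Subtracting the two cases of (13) then determines

$$u(s)=\frac12\Big[\ln\frac{\theta(s)}{1-\theta(s)}-h(s\cdot1)+h(s\cdot0)\Big].$$

With these choices, the right side of (13) equals the log-probabilities of $\theta$. These probabilities sum to 1, so $e^h$ is a positive eigenvector of $T_u$ with eigenvalue $e^F$. Hence $\theta=\theta_u$, and we have found a smooth inverse.

A model $V$ is closed under pointwise operations and under the maps $\varphi\mapsto(s\mapsto\varphi(s\cdot x))$. If $\theta\in V$, the formulas above therefore give $u\in V$. If $u\in V$, then $T_u$ preserves $V$. Its Perron vector is a limit of normalized iterates of the constant vector, so it lies in $V$, and so does $\theta_u$. This proves 2).

Differentiate $\sum_xP_u(x\mid s)=1$ and average over the stationary law of $P_u$. The $h$ terms cancel, leaving $\nabla F(u)=\mathbb E_uX_t$. By (13),

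$$F(v)-F(u)-\langle\nabla F(u),v-u\rangle=\mathbb E_u\ln\frac{P_u(x_t\mid s_t)}{P_v(x_t\mid s_t)}\ge0,$$

so $F$ is convex. On a fixed ball, the stationary probabilities are bounded below and the map $\theta\mapsto u$ is Lipschitz. Pinsker's inequality then gives the lower bound in (4), and smoothness gives the upper bound. □
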